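# Zeros of accretive operators and the weak fixed point property in $C(K)$ for scattered $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a compact Hausdorff space $K$, we prove that $C(K)$ has the weak fixed point property for nonexpansive mappings if and only if $K$ is scattered, and that the property then holds for every equivalent norm. This settles the case of infinite Cantor–Bendixson height, beginning with $C([0,\omega^\omega])$. The same characterization holds for $C^*$-algebras. Both results follow from an existence theorem for zeros of accretive operators on weakly compact convex sets invariant under the resolvents, valid in a class of spaces defined by a transfinitely iterated smoothness condition.

*2020 Mathematics Subject Classification.* 47H06, 47H10, 46B20, 46E15.

*Key words and phrases.* Accretive operator, resolvent, weak fixed point property, scattered compact space.

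## 1. Introduction

Banach spaces are real, and a complex space is identified with its underlying real space. A space $E$ has the *weak fixed point property* (w-FPP) if every nonexpansive self-mapping of a nonempty weakly compact convex subset of $E$ has a fixed point.

Let $A$ be an accretive operator in $E$ with resolvents $J_r=(I+rA)^{-1}$. Song [11] studied the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}\big(\alpha_nu+(1-\alpha_n)x_n\big)\tag{1.1}$$

in reflexive spaces with a uniformly Gâteaux differentiable norm. His convergence theorems assume that $A$ has a zero, and also assume either strict convexity or a fixed point property. His Remark 1 raises the question of when the latter property holds. In this paper we use (1.1) to prove the fixed point property, by studying how the output of the iteration depends on the weights $\alpha_n$.

For reflexive spaces the question was recently settled by OpenAI [7], and Tanaka [14] presents an extension to weakly compact convex sets in spaces with the Radon–Nikodým property. These results do not apply to infinite-dimensional spaces $C(K)$, which contain $c_0$.

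Alspach [1] showed that $L^1[0,1]$ fails the w-FPP. Hence so does $C(K)$ whenever $K$ is not scattered. Elton, Lin, Odell and Szarek [4] obtained the w-FPP for $C(K)$ when $K$ is metrizable and of finite Cantor–Bendixson height. The remaining scattered case is recorded as open by Domínguez Benavides and Japón Pineda [3], who treat certain subspaces.

The closest result is due to Barroso [2], who proved that every space isomorphic to a subspace of $c_0$ has the w-FPP. His criteria also cover all renormings of $c_0(\ell_p)$ for $p=1$ and for $p>(3+\sqrt5)/2$. They require weakly null sequences to have subsequences with slowly growing sums. This fails in $C([0,\omega^\omega])$, which contains a weakly null sequence with an $\ell_1$ spreading model.

We prove the following.

**Theorem A.** *For a compact Hausdorff space $K$, the following are equivalent:*

1. *$K$ is scattered;*
2. *$C(K)$ has the w-FPP;*
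3. *every Banach space isomorphic to a subspace of $C(K)$ has the w-FPP.*

**Theorem B.** *A $C^*$-algebra has the w-FPP if and only if it is scattered, that is, every self-adjoint element has countable spectrum. In that case it has the w-FPP in every equivalent norm.*

Both follow from Theorem 3.3, which concerns a class $\mathcal S$ of Banach spaces defined in Section 2. This class contains the superreflexive spaces and the Schur spaces. It is stable under isomorphisms, closed subspaces, and countable $c_0$- and $\ell_p$-sums for $1\le p<\infty$.

The proof has two parts. First we run (1.1) with $\beta_n=0$ and decreasing resolvent parameters. This gives a Lipschitz map $\psi$ on the simplex of $\ell_1$ whose values at vectors supported far out are approximate zeros. We then show that, in the class $\mathcal S$, every Lipschitz map from that simplex into a weakly compact set converges in norm along some sequence of such vectors.

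Composing resolvents of different scales with convex combinations is an idea of [7], also used in [2]. The estimate (3.3) below is a relative version of the concentration argument of Kalton and Randrianarivony [6] for Hamming graphs. The use of $\omega_1$ against separability is in the tradition of Szlenk [12]. The main new step is the transfinite extension and descent in Theorem 3.1. We use neither minimal invariant sets nor the theorems of [2, 7, 14].

## 2. Preliminaries and basic results

Let $J$ denote the normalized duality mapping. An operator $A\subset E\times E$ is *accretive* if, whenever $v\in Ax$ and $w\in Ay$, there is $j\in J(x-y)$ with $\langle v-w,j\rangle\ge0$. Put $A_r=(I-J_r)/r$ and $|Ax|=\inf\{\|v\|:v\in Ax\}$.

We use the standard facts listed in [11, Section 2]. The resolvent $J_r$ is nonexpansive on $R(I+rA)$, its fixed points are the zeros of $A$, and $A_rx\in AJ_rx$. Moreover,

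$$|AJ_rx|\le\|A_rx\|\le|Ax|\qquad(x\in D(A)\cap R(I+rA)).\tag{2.1}$$

Call a set $C$ *resolvent invariant* if $C\subset R(I+rA)$ and $J_r(C)\subset C$ for all $r>0$. If $C$ is closed and convex and $T:C\to C$ is nonexpansive, then $A=I-T$ is accretive. In this case $C$ is resolvent invariant by the contraction principle.

For a set $\Gamma$, let $\Delta(\Gamma)$ be the set of finitely supported probability vectors on $\Gamma$ with rational entries, equipped with the $\ell_1$ metric. Write $\Delta=\Delta(\mathbb N)$, where $\mathbb N=\{1,2,\dots\}$. A sequence $(\mu_m)$ in $\Delta$ is *diffuse* if $\|\mu_m\|_\infty\to0$.

**Lemma 2.1.** *If $(\mu_m)$ is diffuse, there is a diffuse sequence $(\nu_m)$ with $\|\mu_m-\nu_m\|_1\to0$ and $\min\operatorname{supp}\nu_m\to\infty$.*

*Proof.* The first $\lfloor\|\mu_m\|_\infty^{-1/2}\rfloor$ coordinates of $\mu_m$ carry mass at most $\|\mu_m\|_\infty^{1/2}$. For large $m$, delete them and normalize. □

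**Lemma 2.2.** *Let $A$ be accretive, and let $C$ be a nonempty convex resolvent invariant set of finite diameter $D$. There is a map $\psi:\Delta\to C$ such that*

$$\|\psi(\mu)-\psi(\nu)\|\le4D\|\mu-\nu\|_1,\qquad \|\psi(\mu)-J_1\psi(\mu)\|\le\frac{D}{\min\operatorname{supp}\mu}.$$

*Proof.* Fix $u\in C$. For $\mu\in\Delta$, put $s_n=\sum_{k\ge n}\mu(k)$. Let $q_n=s_{n+1}/s_n$ if $s_n>0$, and let $q_n=0$ otherwise. Then $s_nq_n=s_{n+1}$ and $q_1\cdots q_{n-1}=s_n$.

Take $N\ge\max\operatorname{supp}\mu$ and define

$$x_{N+1}=u,\qquad x_n=J_n\big((1-q_n^2)u+q_n^2x_{n+1}\big)\quad(n=N,N-1,\dots,1).$$

Set $\psi(\mu)=x_1$. Since $q_n=0$ for $n\ge\max\operatorname{supp}\mu$, this does not depend on $N$.

Use primes for the quantities belonging to $\nu$, with a common $N$. Nonexpansiveness gives

$$\begin{aligned}\|x_n-x_n'\|&\le\min\{q_n^2,q_n'^2\}\|x_{n+1}-x_{n+1}'\|+D|q_n^2-q_n'^2|\\&\le q_nq_n'\|x_{n+1}-x_{n+1}'\|+2D|q_n-q_n'|.\end{aligned}$$

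Iterating, we obtain

$$\begin{aligned}\|x_1-x_1'\|&\le2D\sum_ns_ns_n'|q_n-q_n'|=2D\sum_n|\mu(n)s_n'-\nu(n)s_n|\\&\le2D\sum_n\big(|\mu(n)-\nu(n)|+\nu(n)|s_n'-s_n|\big)\le4D\|\mu-\nu\|_1.\end{aligned}$$

Now let $k=\min\operatorname{supp}\mu$. Since $x_k\in J_k(C)$, we have $|Ax_k|\le D/k$. For $n<k$ we have $q_n=1$, so $x_n=J_nx_{n+1}$. By (2.1),

$$\|x_1-J_1x_1\|\le|Ax_1|\le\dots\le|Ax_k|\le D/k.\qquad\square$$

A map from $\Delta$ to a Banach space is *admissible* if it is Lipschitz and its range is relatively weakly compact.

**Definition 2.3.** A class $\mathcal C$ of Banach spaces has *property (Q)* if, for every countable family of admissible maps $\psi_j:\Delta\to X_j$ with $X_j\in\mathcal C$, there is one diffuse sequence $(\mu_m)$ such that $(\psi_j(\mu_m))_m$ converges in norm for every $j$.

By Lemma 2.1, the sequence can then be chosen with $\min\operatorname{supp}\mu_m\to\infty$.

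**Definition 2.4.** For a class $\mathcal C$, let $\mathcal C^+$ consist of the Banach spaces $X$ with the following property. There are an equivalent norm $|\cdot|$, constants $1<p<\infty$ and $M\ge1$, and bounded linear operators $U_i:X\to Y_i$ with $Y_i\in\mathcal C$ ($i\in\mathbb N$), such that

$$\limsup_m|x+d_m|^p\le|x|^p+M\limsup_m|d_m|^p\tag{2.2}$$

for every $x\in X$ and every weakly null sequence $(d_m)$ satisfying $\lim_m\|U_id_m\|=0$ for each $i$.

Taking $U_i=I$ shows that $\mathcal C\subset\mathcal C^+$. Define

$$\mathcal S_0=\{\mathbb R\},\qquad\mathcal S_\alpha=\bigcup_{\beta<\alpha}\mathcal S_\beta^+\quad(0<\alpha<\omega_1),\qquad\mathcal S=\bigcup_{\alpha<\omega_1}\mathcal S_\alpha.$$

These classes increase with $\alpha$. Definition 2.4 involves only countably many spaces $Y_i$, so $\mathcal S^+=\mathcal S$.

**Lemma 2.5.**

1. *Schur spaces and superreflexive spaces belong to $\mathcal S$.*
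2. *A Banach space isomorphic to a subspace of a member of $\mathcal S$ belongs to $\mathcal S$.*
3. *Finite or countable $c_0$-sums and $\ell_p$-sums, $1\le p<\infty$, of members of $\mathcal S$ belong to $\mathcal S$.*

*Proof.* (1) Take $U_i=0$. For Schur spaces, (2.2) is trivial. By Pisier's theorem [8], a superreflexive space has an equivalent $p$-uniformly smooth norm for some $p>1$. For this norm,

$$|x+d|^p\le|x|^p+f_x(d)+M|d|^p,$$

where $f_x$ is the derivative of $|\cdot|^p$ at $x$. This gives (2.2).

(2) Let every $U_i$ be the embedding. Then the sequences in Definition 2.4 are norm null.

(3) Let the $U_i$ be the coordinate projections, and approximate $x$ by finitely supported vectors. For $1<p<\infty$ this gives (2.2) with $M=1$. For $c_0$-sums it gives

$$\limsup_m\|x+d_m\|\le\max\{\|x\|,\limsup_m\|d_m\|\},$$

which implies (2.2). In an $\ell_1$-sum, a bounded coordinatewise norm null sequence is either norm null or has a subsequence equivalent to the basis of $\ell_1$. The second alternative is impossible for a weakly null sequence. □

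**Lemma 2.6.** *Let $Z$ be a closed subspace of $X$ with $X/Z\in\mathcal S$. Suppose there are countably many bounded linear operators $U_i:X\to Y_i$, with $Y_i\in\mathcal S$, such that*

$$\limsup_m\|z+d_m\|\le\max\{\|z\|,\limsup_m\|d_m\|\}\tag{2.3}$$

*for every $z\in Z$ and every bounded sequence $(d_m)$ in $Z$ satisfying $U_id_m\to0$ for each $i$. Then $X\in\mathcal S$.*

*Proof.* The formula

$$|x|^2=\inf_{z\in Z}\big(\|z\|^2+\|x-z\|^2\big)$$

defines a norm with $\|x\|/\sqrt2\le|x|\le\|x\|$. Add the quotient map to the operators $U_i$. A sequence $(d_m)$ as in Definition 2.4 then differs by a norm null sequence from a sequence in $Z$, so we may assume $d_m\in Z$. For every $z\in Z$,

$$\limsup_m|x+d_m|^2\le\limsup_m\|z+d_m\|^2+\|x-z\|^2\le\|z\|^2+\|x-z\|^2+2\limsup_m|d_m|^2.$$

Taking the infimum over $z$ gives (2.2). Thus $X\in\mathcal S^+=\mathcal S$. □

## 3. The existence of zeros

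**Theorem 3.1.** *If each of the classes $\mathcal C_1\subset\mathcal C_2\subset\cdots$ has property (Q), then so does $\bigcup_n\mathcal C_n^+$.*

*Proof.* Let $\psi_j:\Delta\to X_j$ ($j\in\mathbb N$) be admissible maps into members of this union. After passing to a subsequence of the classes, we may assume $X_j\in\mathcal C_j^+$. Give $X_j$ the norm from Definition 2.4, now written $\|\cdot\|$, and let $p_j$, $M_j$, $U_{j,i}$ be the corresponding data. By scaling, assume that each $\psi_j$ is $1$-Lipschitz.

Let $W_j$ be the weak closure of $\psi_j(\Delta)$. It is weakly compact. It is also norm separable, because $\Delta$ is countable. Fix a countable norm dense set $D_j\subset W_j$.

The proof has four steps.

**Step 1. We extend the maps to an uncountable simplex.**

Well-order $\Gamma=\omega_1\times\mathbb N$ lexicographically. For $\xi=(\alpha,n)$, call $\alpha$ its *height* and $n$ its *index*. The points in the support of a vector are called its *atoms*. Identify $\Delta$ with $\Delta(\{0\}\times\mathbb N)$.

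For each $0<\alpha<\omega_1$, choose ordinals $\alpha_1\le\alpha_2\le\cdots<\alpha$ such that every $\beta<\alpha$ satisfies $\beta\le\alpha_i$ for large $i$. If $\alpha$ is a successor, the sequence may be constant. Put

$$P_\alpha=\{(\alpha_i,i):i\in\mathbb N\}.$$

By transfinite recursion we extend all the $\psi_j$ to $1$-Lipschitz maps $\Delta(\Gamma)\to W_j$. Let $\xi=(\alpha,n)$ with $\alpha>0$. Suppose the extensions are defined on $\Delta(\Gamma_\xi)$, where $\Gamma_\xi=\{\eta:\eta<\xi\}$. This set is countable and contains $P_\alpha$.

A vector with largest atom $\xi$ has the form $\sigma+a\delta_\xi$, where $0<a\le1$ is rational and $\sigma$ is supported in $\Gamma_\xi$. There are countably many such pairs $(\sigma,a)$. Consider all the maps

$$\Delta(P_\alpha)\ni\nu\longmapsto U_{j,i}\psi_j(\sigma+a\nu),\qquad j\le n,\quad i\in\mathbb N,\tag{3.1}$$

as $(\sigma,a)$ varies. Identifying $P_\alpha$ with $\mathbb N$ through the index, these form a countable family of admissible maps into members of $\mathcal C_n$.

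By (Q) and Lemma 2.1, there is a diffuse sequence $(\nu_m^\xi)_m$ in $\Delta(P_\alpha)$ along which all the maps (3.1) converge in norm, and such that the least index of an atom of $\nu_m^\xi$ tends to infinity. Pass to a diagonal subsequence along which $\psi_j(\sigma+a\nu_m^\xi)$ converges weakly for all $j\in\mathbb N$ and all $(\sigma,a)$. Define

$$\psi_j(\sigma+a\delta_\xi)=\operatorname*{weak-lim}_{m\to\infty}\psi_j(\sigma+a\nu_m^\xi)\in W_j.\tag{3.2}$$

For any two pairs, allowing $a=0$ or $a'=0$, we have

$$\|\sigma+a\nu_m^\xi-\sigma'-a'\nu_m^\xi\|_1\le\|\sigma-\sigma'\|_1+|a-a'|.$$

Weak lower semicontinuity of the norm shows that the extended maps are $1$-Lipschitz. Since all vectors have finite support, the extensions can be joined at limit stages. This completes the recursion.

**Step 2. Splitting the largest atom asymptotically does not increase a potential.**

For $\mu\in\Delta(\Gamma)$ and $z\in X_j$, put

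$$F_j(\mu,z)=\|\psi_j(\mu)-z\|^{p_j}+2^{p_j}M_j\sum_{\eta\in\Gamma}\mu(\eta)^{p_j}.$$

Suppose $\mu=\sigma+a\delta_\xi$ has largest atom $\xi=(\alpha,n)$ with $\alpha>0$. We claim that

$$\limsup_mF_j(\sigma+a\nu_m^\xi,z)\le F_j(\mu,z)\qquad(j\le n,\ z\in X_j).\tag{3.3}$$

Set $d_m=\psi_j(\sigma+a\nu_m^\xi)-\psi_j(\mu)$. This sequence is weakly null by (3.2), and $\|d_m\|\le2a$. For $j\le n$, each sequence $(U_{j,i}d_m)_m$ converges in norm, and its limit must be zero. Thus (2.2) gives

$$\limsup_m\|\psi_j(\sigma+a\nu_m^\xi)-z\|^{p_j}\le\|\psi_j(\mu)-z\|^{p_j}+M_j(2a)^{p_j}.$$

For large $m$, the supports of $\sigma$ and $\nu_m^\xi$ are disjoint. Also $\sum_\eta\nu_m^\xi(\eta)^{p_j}\le\|\nu_m^\xi\|_\infty^{p_j-1}\to0$. Hence

$$\lim_m\sum_\eta(\sigma+a\nu_m^\xi)(\eta)^{p_j}=\sum_\eta\mu(\eta)^{p_j}-a^{p_j}.$$

Combining the last two displays proves (3.3).

**Step 3. We descend to any lower height.**

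A *condition* is a finite set $c$ of triples $(j,z,\varepsilon)$ with $j\in\mathbb N$, $z\in D_j$ and $\varepsilon>0$. A vector $\mu\in\Delta(\Gamma)$ *satisfies* $c$ if, for each such triple, $F_j(\mu,z)<\varepsilon$ and every atom of $\mu$ has index at least $j$.

*Claim.* Suppose $\mu$ satisfies $c$ and all its atoms have height greater than $\beta$. For every $k\in\mathbb N$, there is a vector satisfying $c$ whose atoms all have height $\beta$, index at least $k$, and mass at most $1/k$.

As long as the largest atom $\xi$ of the current vector $\sigma+a\delta_\xi$ has height greater than $\beta$, replace that vector by $\sigma+a\nu_m^\xi$. Choose $m$ so large that:

- the new atoms lie outside the support of $\sigma$;
- they have height at least $\beta$, index at least $k$, and mass at most $1/k$;
- the new vector satisfies $c$.

The first two requirements can be met by the choice of $P_\alpha$ and $(\nu_m^\xi)$. For the third, the index of $\xi$ is at least every $j$ occurring in $c$. So (3.3) preserves the finitely many strict inequalities, while the new indices tend to infinity with $m$.

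The largest atom strictly decreases at each replacement. Since $\Gamma$ is well-ordered, the procedure stops after finitely many steps. At that point every original atom has been replaced and every remaining atom has height $\beta$. This proves the claim.

**Step 4. We construct the required sequence.**

Call a condition *persistent* if, for every $\beta<\omega_1$, it is satisfied by a vector whose atoms all have height greater than $\beta$. The empty condition is persistent.

Let $c$ be persistent, and fix $j\in\mathbb N$ and $\varepsilon>0$. We show that $c\cup\{(j,z,\varepsilon)\}$ is persistent for some $z\in D_j$. Choose $k\ge j$ with

$$2^{p_j}M_jk^{1-p_j}<\varepsilon/2.$$

For each $\beta<\omega_1$, Step 3 gives a vector $\mu^\beta$ satisfying $c$ whose atoms have height $\beta+1$, index at least $k$, and mass at most $1/k$. Pick $z_\beta\in D_j$ with

$$\|\psi_j(\mu^\beta)-z_\beta\|^{p_j}<\varepsilon/2.$$

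Then $F_j(\mu^\beta,z_\beta)<\varepsilon$. As $D_j$ is countable, one point $z$ equals $z_\beta$ for uncountably many $\beta$. This $z$ has the required property.

By induction we obtain persistent conditions $c_1\subset c_2\subset\cdots$ whose union contains a triple $(j,z_{j,l},1/l)$ for every $j,l\in\mathbb N$. Step 3 with $\beta=0$ gives $\mu_k\in\Delta$ satisfying $c_k$, with $\|\mu_k\|_\infty\le1/k$. For fixed $j$ and $l$,

$$\|\psi_j(\mu_k)-z_{j,l}\|^{p_j}<1/l\qquad\text{for all large }k.$$

Thus $(\psi_j(\mu_k))_k$ is a Cauchy sequence for every $j$, and $(\mu_k)$ is diffuse. □

**Corollary 3.2.** *The class $\mathcal S$ has property (Q).*

*Proof.* The class $\mathcal S_0$ has (Q), by taking a diagonal subsequence of any diffuse sequence. For $0<\alpha<\omega_1$, we have $\mathcal S_\alpha=\bigcup_i\mathcal S_{\alpha_i}^+$, with $(\alpha_i)$ as in Step 1. Theorem 3.1 and transfinite induction give (Q) for every $\mathcal S_\alpha$. Any countable subfamily of $\mathcal S$ lies in one $\mathcal S_\alpha$. □

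**Theorem 3.3.** *Let $E$ be a Banach space all of whose separable closed subspaces belong to $\mathcal S$. Let $A$ be accretive in $E$, and let $C$ be a nonempty weakly compact convex resolvent invariant set. Then $A$ has a zero in $C$. Consequently, every Banach space isomorphic to a subspace of $E$ has the w-FPP.*

*Proof.* Let $\psi:\Delta\to C$ be given by Lemma 2.2. The closed linear span of its range is separable, and $\psi$ is an admissible map into that space.

By Corollary 3.2 and Lemma 2.1, there are $\mu_m\in\Delta$ with $\min\operatorname{supp}\mu_m\to\infty$ such that $\psi(\mu_m)$ converges in norm to some $x\in C$. Lemma 2.2 gives $\|\psi(\mu_m)-J_1\psi(\mu_m)\|\to0$. Hence $J_1x=x$, that is, $0\in Ax$.

Taking $A=I-T$ gives the w-FPP. By Lemma 2.5(2), the hypothesis on $E$ passes to isomorphic copies of its closed subspaces. □

*Remark 1.* (i) Weak compactness is needed for the limits (3.2). Boundedness would not suffice, since the unit ball of $c_0$ admits a nonexpansive self-mapping without fixed points.

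(ii) By Lemma 2.5, Theorem 3.3 applies to every renorming of $c_0(\ell_p)$ for the whole range $1\le p<\infty$. We do not claim that all reflexive spaces or all Asplund spaces belong to $\mathcal S$.

## 4. Some applications

We use three classical facts about compact Hausdorff spaces; see [10]. Continuous images of scattered compact spaces are scattered. A nonempty metrizable scattered compact space is homeomorphic to $[0,\gamma]$ for a countable ordinal $\gamma$. A compact space that is not scattered maps continuously onto $[0,1]$.

**Theorem 4.1.** *Let $K$ be a scattered compact Hausdorff space, and let $Y\in\mathcal S$. Then every separable closed subspace of $C(K,Y)$ belongs to $\mathcal S$. In particular, $C(K,Y)$ has the w-FPP in every equivalent norm.*

*Proof.* We first show by induction that $X_\gamma=C([0,\gamma],Y)$ belongs to $\mathcal S$ for every countable ordinal $\gamma$. We have $X_0=Y$ and $X_{\gamma+1}=X_\gamma\oplus_\infty Y$.

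If $\gamma$ is a limit ordinal, put $Z=\{f\in X_\gamma:f(\gamma)=0\}$. Then $X_\gamma/Z$ is isomorphic to $Y$. For $\beta<\gamma$, let $U_\beta:X_\gamma\to X_\beta$ be restriction. Each $z\in Z$ is uniformly small outside a suitable interval $[0,\beta]$, whereas a sequence as in Lemma 2.6 tends to zero uniformly on that interval. Thus (2.3) holds, and $X_\gamma\in\mathcal S$.

Now let $X\subset C(K,Y)$ be a separable closed subspace with dense sequence $(f_i)$. The image $L$ of $K$ under $t\mapsto(f_i(t))_i\in Y^{\mathbb N}$ is compact, metrizable and scattered. The space $X$ embeds isometrically into $C(L,Y)$, so $X\in\mathcal S$. The last assertion follows from Theorem 3.3. □

*Proof of Theorem A.* Theorems 4.1 and 3.3 give (1)⇒(3), and (3)⇒(2) is immediate. If $K$ is not scattered, then $C(K)$ contains an isometric copy of $C[0,1]$, and hence of $L^1[0,1]$. By Alspach's example [1], it fails the w-FPP. □

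For Theorem B we use the following structure theorem; see [5]. A $C^*$-algebra is scattered if and only if it has a continuous composition series of closed ideals whose successive quotients are algebras $\mathcal K(H)$ of compact operators.

**Lemma 4.2.** *Let $Z$ be a closed ideal in a separable $C^*$-algebra $X$, with $X/Z\in\mathcal S$. Suppose that $Z$ is the closed linear span of elements $a$ for which $\overline{aX}$ and $\overline{Xa}$ belong to $\mathcal S$. Then $X\in\mathcal S$.*

*Proof.* Choose countably many such elements $a$ with dense span in $Z$. We apply Lemma 2.6 to the operators $x\mapsto ax$ and $x\mapsto xa$.

If $(d_m)$ is bounded and tends to zero under all these operators, then $z^*d_m\to0$ and $d_mz^*\to0$ for every $z\in Z$. Let $d$ be the class of $(d_m)$ in the $C^*$-algebra $\ell_\infty(X)/c_0(X)$, and regard $z$ as a constant sequence. Then $z^*d=0=zd^*$. Therefore

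$$(z+d)^*(z+d)=z^*z+d^*d,\qquad(z^*z)(d^*d)=0.$$

It follows that $\|z+d\|=\max\{\|z\|,\|d\|\}$, which gives (2.3). □

*Proof of Theorem B.* Let $H$ be a separable Hilbert space. For a rank one operator $a$, the spaces $a\mathcal K(H)$ and $\mathcal K(H)a$ are Hilbert spaces. Lemma 4.2 with $X=Z=\mathcal K(H)$ gives $\mathcal K(H)\in\mathcal S$.

Now take a separable scattered algebra with composition series $(I_\beta)$. The series has countable length, and its successive quotients are separable. We show by induction that $I_\beta\in\mathcal S$. At a successor step, apply Lemma 4.2 with $X=I_{\beta+1}$ and $Z=I_\beta$. At a limit step, apply it with $X=Z=I_\beta$, using the elements $a\in\bigcup_{\gamma<\beta}I_\gamma$.

Every separable subspace of a scattered algebra lies in a separable $C^*$-subalgebra, which is again scattered. Theorem 3.3 therefore gives the w-FPP in every equivalent norm.

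Conversely, suppose a self-adjoint element $h$ has uncountable spectrum. The spectrum contains a Cantor set not containing $0$. By Tietze's theorem, there is a continuous $g:\mathbb R\to[0,1]$ with $g(0)=0$ that maps this Cantor set onto $[0,1]$. The map $f\mapsto f(g(h))$ embeds $C_0((0,1])$ isometrically into the algebra. Since $C_0((0,1])$ contains an isometric copy of $C[0,1]$, the algebra fails the w-FPP by [1]. □

Finally we return to (1.1). In the following theorem, neither the existence of a zero, nor strict convexity, nor a fixed point property is assumed. The argument from the fixed point to convergence follows Reich [9], Takahashi and Ueda [13], and Song [11].

**Theorem 4.3.** *Let $E$ have a uniformly Gâteaux differentiable norm, and suppose its separable closed subspaces belong to $\mathcal S$. Let $A$ be accretive, and suppose that $C=\overline{D(A)}$ is nonempty, convex, weakly compact, and contained in $R(I+rA)$ for all $r>0$. Let $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$ satisfy*

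$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\quad\liminf_nr_n>0,\quad\frac{r_n}{r_{n+1}}\to1.$$

*Then, for all $u,x_1\in C$, the sequence (1.1) converges strongly to a zero of $A$.*

*Proof.* Put $w_k=J_ku$ and $D=\operatorname{diam}C$. By (2.1), $\|w_k-J_1w_k\|\le D/k$. Fix a Banach limit $\operatorname{LIM}$. The minimizers on $C$ of $y\mapsto\operatorname{LIM}_k\|w_k-y\|^2$ form a nonempty weakly compact convex set invariant under $J_1$. By Theorem 3.3, this set contains a fixed point $\bar x$ of $J_1$, which is a zero of $A$.

By [13, Lemma 1], restated as [11, Lemma 2.2], minimality gives

$$\operatorname{LIM}_k\langle u-\bar x,J(w_k-\bar x)\rangle\le0.$$

Accretivity gives $\|w_k-\bar x\|^2\le\langle u-\bar x,J(w_k-\bar x)\rangle$. Hence a subsequence of $(w_k)$ converges to $\bar x$.

Put $z_n=\alpha_nu+(1-\alpha_n)x_n$ and $y_n=J_1z_n$. Steps 1 and 2 of the proof of [11, Theorem 3.1], which use no geometric assumption on $E$, show that $z_n-y_n\to0$. Since $z_n-y_n\in Ay_n$ and $(u-w_k)/k\in Aw_k$, we have

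$$\langle u-w_k,J(y_n-w_k)\rangle\le kD\|z_n-y_n\|.$$

Let $n\to\infty$, and then let $k\to\infty$ along the subsequence. As $J$ is norm-to-weak* uniformly continuous on bounded sets, we obtain

$$\limsup_n\langle u-\bar x,J(z_n-\bar x)\rangle\le0.$$

Finally, with $\gamma_n=\alpha_n(1-\beta_n)$, inequality (3.9) of [11] reads

$$\|x_{n+1}-\bar x\|^2\le(1-\gamma_n)\|x_n-\bar x\|^2+2\gamma_n\langle u-\bar x,J(z_n-\bar x)\rangle.$$

Since $\sum_n\gamma_n=\infty$, it follows from [11, Lemma 2.4] that $x_n\to\bar x$. □
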